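# NONPARAMETRIC REGRESSION WHEN THE ERROR LAW IS AN UNKNOWN MIXED MEASURE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We observe $n$ independent pairs from the model

$$Y_i=h(X_i)+\varepsilon_i,\qquad X_i\in[0,1]^d, \tag{1}$$

where the unknown function $h$ has a known Hölder smoothness $\beta>0$. The errors are independent of the $X_i$, and their law is an unknown mixed measure

$$dQ=f(y)\,dy+d\nu , \tag{2}$$

where $\nu$ is singular with respect to the Lebesgue measure.

Sabre (2003) estimated the continuous part of a mixed measure at every point. His sample is observed directly, and his singular part consists of finitely many atoms and lines located in advance. See also Akonom (1978). One of Sabre's motivating examples is the model (1), with errors that are Gaussian except for a few atoms. In that application $h$ must also be estimated, and any error on $h$ spreads out the atoms. In particular, the deletion of ties used by Saha and Ramdas (2025) is no longer available.

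Our goal is to find what can be estimated when neither $h$ nor $Q$ is known. Suppose that $f$ is bounded, and that $\nu$ has mass bounded below and is carried by an unknown bounded set of dimension $s<1$, in the uniform sense of section 2.2. We prove that the minimax rate for $h$ in the uniform norm is

$$\Big(\frac{\log n}{n}\Big)^{\beta/d}+\Big(\frac{\log n}{n^2}\Big)^{\beta/(d+\beta s)} . \tag{3}$$

The first term is the rate for observations *without noise* (Bauer et al., 2017). It is also the rate when $Q$ is known. The second term is the price of not knowing $Q$, and it dominates exactly when $\beta s>d$.

The factor $n^2$ has a simple meaning. Two errors at distance $\delta$ determine $h(X_i)-h(X_j)$ to within $\delta$. There are about $n^2\delta^s$ such pairs, and about $\delta^{-d/\beta}\log n$ are needed. The difficulty is that we are not told which pairs they are.

The same estimate settles a question about densities. Consider the laws with bounded support whose squared Hellinger modulus of translation is of order $t^\alpha$, where $0<\alpha<2$. We prove that the rate for a known law can be attained over this class **if and only if $\beta\le d$**. For $\beta>d$ and $\alpha>1/2$ we find the exact slower rate. Finally we return to Sabre's problem. When $h$ is smooth enough, we estimate $f$ at the classical optimal rate at all points, including those that carry $\nu$.

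For regular errors, adaptation to an unknown law goes back to Stone (1975) and Bickel (1982). Young, Shah and Samworth (2026) adapt the constant in the usual nonparametric rate to the Fisher information. Irregular densities allow faster rates (Ibragimov and Has'minskii, 1981). In regression these have been obtained when the irregularity is at an end of the support (Müller and Wefelmeyer, 2010; Jirak, Meister and Reiß, 2014), or when the density is known or lies in a given model (Baraud, Birgé and Sart, 2017). For a location parameter, Compton and Valiant (2025) used random step densities to show that an unknown symmetric law can cost a power of $n$. To our knowledge, the rate (3) and the rates for $\beta>d$ have not been obtained before.

Our estimate repeats a Newton step with a kernel estimate of the score, as in Stone (1975). The closest construction is that of Gupta, Lee and Price (2023), who attain the smoothed Fisher information for a symmetric location problem, at smoothing radii down to about $n^{-1/13}$. To reach (3) we must work at radii so small that the score cannot be estimated consistently. We also use the median of means of Nemirovsky and Yudin (1983). Random singular laws were used for lower bounds by Devroye and Györfi (1990).

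Section 2 defines the estimate of $h$ and gives its rates (theorems 2.1, 2.2 and 2.3). Section 3 treats the continuous part (theorem 3.1). The proofs are in section 4, and section 5 compares the rates in an example.

## 2. ESTIMATION OF THE REGRESSION FUNCTION

Notation: the density of $X_i$ lies between two known positive constants. The class $\Sigma(\beta)$ consists of the functions on $[0,1]^d$ such that:

- the partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by 1;
- those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1;
- $h(0)=0$.

The last condition fixes the constant that could otherwise be moved between $h$ and $\varepsilon$. For a set $\mathcal Q$ of laws, the minimax rate is

$$\mathcal R_n(\mathcal Q)=\inf\Big\{r:\ \text{some estimate }\tilde h\text{ has } P(\|\tilde h-h\|_\infty\le r)\ge\tfrac34\ \text{ for all } h\in\Sigma(\beta),\ Q\in\mathcal Q\Big\}.$$

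Thus $\mathcal R_n(\{Q\})$ is the rate when $Q$ is known. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, $\beta$, the design bounds and the fixed parameters of the statement. Throughout, $n$ is larger than such a constant.

### 2.1. *The estimate, for an arbitrary error law*

Let $Z$ be independent of $\varepsilon$, with the even density

$$k(y)=c_0\Big(\frac{\cosh 1-\cos y}{1+y^2}\Big)^2 .$$

For $\tau>0$, let $q$ be the density of $\varepsilon/\tau+Z$. For a sample size $N$, put $\rho=1/N$ and

$$J(\tau)=\int\frac{q'^2}{q},\qquad I=\int\frac{q'^2}{q+\rho},\qquad B=\rho\int\frac{q^2}{(q+\rho)^2},\qquad L_N(\tau)=\frac{I^2}{I+B}.$$

The number $J(\tau)$ is a smoothed Fisher information. We shall see that a sample of size $N$ can use the part $L_N(\tau)\le J(\tau)$ of it without knowing $Q$. Define

$$\omega_n(\delta)=\inf_{t\ge\delta}\ \sup_{\tau\in2^{\mathbb Z},\ \tau\ge t}\ (t/\tau)^2L_n(\tau). \tag{4}$$

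The procedure updates a function $g$ and a radius $r$, starting from $g=0$ and $r=1$. It involves a small constant $\kappa$ and a large constant $C_1$. The steps are numbered $j=T,T-1,\dots,1$, where $T=\lceil(\beta/d)\log_2n\rceil$. Step $j$ uses four fresh batches of $N=\lfloor n/(8j^2)\rfloor$ observations, so fewer than $n$ observations are used in all.

(i) For each $\tau\in2^{\mathbb Z}\cap[r/\kappa,n]$, form the residuals $R_i=(Y_i-g(X_i))/\tau$. Let $\hat q_a(y)=\rho\sum_i k(y-R_i)$, the sum being over the batch $a=1,2,3$. Put

$$\hat w=\frac1{\hat q_1+\rho},\quad \psi=-\hat q_2'\hat w,\quad \hat I=\int\hat q_2'\hat q_3'\hat w,\quad \hat B=\rho\int\hat q_2\hat q_3\hat w^2,\quad \hat L=\frac{\hat I_+^2}{\hat I_++\hat B}.$$

(ii) Accept $\tau$ if

$$N\hat L\ge\log^6n\qquad\text{and}\qquad Nr^{d/\beta}(r/\tau)^2\hat L\ge C_1\log n. \tag{5}$$

If no $\tau$ is accepted, pass to the next step. Otherwise take the smallest accepted $\tau$.

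(iii) On the fourth batch, form the new responses

$$W_i=g(X_i)+\tau\,(\psi*k)(R_i)/\hat I .$$

Divide $[0,1]^d$ into cubes of side $b=1/\lceil(\kappa r)^{-1/\beta}\rceil$. Divide the batch into $\lceil16\log n\rceil$ equal groups, discarding any remainder. In each cube and each group, fit a polynomial of degree less than $\beta$ to the $W_i$ by least squares, using monomials rescaled to the cube. Take the fit to be zero if it is not unique. The medians of the coefficients over the groups define the new $g$. Replace $r$ by $r/2$.

After the last step, put $\hat h=g-g(0)$ and $\hat r=2r$.

*Theorem 2.1.* Fix $\theta>0$. For every $h\in\Sigma(\beta)$ and every law $Q$ on $\mathbb R$, the following hold with probability at least $1-C/\log^2n$.

(a) $\|\hat h-h\|_\infty\le\hat r$.

(b) $\hat r\le C\delta$ for every $\delta\le n^{-\theta}$ such that $n\delta^{d/\beta}\omega_n(\delta)\ge\log n$.

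If $Q$ is known, there is an estimate with the same properties, with $J$ in place of $L_n$ in (4).

Part (a) gives a confidence band that needs no assumption on $Q$, not even a moment.

### 2.2. *Mixed error laws*

Let $0\le s<1$. We denote by $\mathcal M(s,A)$ the set of laws (2) such that $f\le A$, $\nu(\mathbb R)\ge1/A$, and $\nu$ is carried by a set $S\subset[-A,A]$ with the following property:

> for $0<\ell'\le\ell$, the part of $S$ in any interval of length $\ell$ can be covered by $A(\ell/\ell')^s$ intervals of length $\ell'$.

This is a bound on the Assouad dimension. Finite sets satisfy it with $s=0$, which is Sabre's univariate model. The triadic Cantor set satisfies it with $s=\log2/\log3$. The set $S$ is unknown, and $\nu$ may be distributed on it in any way.

*Theorem 2.2.* Let $0\le s<1$ and $A\ge A_0(s)$. Then

$$\mathcal R_n(\mathcal M(s,A))\asymp\Big(\frac{\log n}{n}\Big)^{\beta/d}+\Big(\frac{\log n}{n^2}\Big)^{\beta/(d+\beta s)} .$$

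This rate is attained by $\hat h$, which uses neither $s$ nor $A$. Moreover $\mathcal R_n(\{Q\})\asymp(\log n/n)^{\beta/d}$ uniformly in $Q\in\mathcal M(s,A)$. The two rates have the same order if and only if $\beta s\le d$.

### 2.3. *Irregular error densities*

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. For $0<\alpha\le2$, we denote by $\mathcal H(\alpha,A)$ the set of laws on $[-A,A]$ such that

$$t^\alpha/A\ \le\ \sup_{|u|\le t}H^2\big(Q,Q(\cdot-u)\big)\ \le\ At^\alpha\qquad(0<t\le1). \tag{6}$$

Finite Fisher information corresponds to $\alpha=2$, and the uniform law to $\alpha=1$. The condition says nothing about the number or the position of the irregularities.

*Theorem 2.3.* Let $0<\alpha\le2$ and $A\ge A_0(\alpha)$, and write $\mathcal H=\mathcal H(\alpha,A)$. Uniformly in $Q\in\mathcal H$,

$$\mathcal R_n(\{Q\})\asymp(\log n/n)^{\beta/(\alpha\beta+d)} . \tag{7}$$

(a) If $\beta\le d$, then $\mathcal R_n(\mathcal H)$ has the order (7).

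(b) If $\beta>d$ and $\alpha>1/2$, then

$$\mathcal R_n(\mathcal H)\asymp\Big(\frac{\log n}{n^{3/(1+\alpha)}}\Big)^{\beta/(2\beta+d)} .$$

(c) If $\beta>d$ and $\alpha\le1/2$, then $\mathcal R_n(\mathcal H)\ge c\,(n\log n)^{-2\beta/((2\alpha+1)\beta+d)}$.

The rates in (a) and (b) are attained by $\hat h$. For every $\alpha<2$, not knowing $Q$ costs a constant factor if $\beta\le d$, and at least a positive power of $n$ if $\beta>d$.

We do not determine the exact rate in case (c). The loss also occurs in the linear model, where the classical rate for a known law satisfying (6) is $n^{-1/\alpha}$.

*Corollary 2.1.* Replace $\Sigma(\beta)$ by the set of linear forms bounded by 1 on $[0,1]^d$, and let $A\ge A_0$. Up to powers of $\log n$, the minimax rate is $n^{-2/s}$ over $\mathcal M(s,A)$ for $0<s<1$, and $n^{-3/(2+2\alpha)}$ over $\mathcal H(\alpha,A)$ for $1/2<\alpha\le2$.

## 3. THE ESTIMATION OF THE CONTINUOUS PART

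Suppose that $f$ belongs to the Hölder ball of order $\gamma>0$ and radius $A$ on $\mathbb R$. Compute $\hat h$ on half of the sample. On the other half, compute the histogram of the residuals $Y_i-\hat h(X_i)$, with bins of length $b_n=(\log n/n)^{1/(2\gamma+1)}$.

Group the bins into blocks of $4D$ consecutive bins, where $D$ is a large constant depending on the parameters of the classes. In each block, choose $3D$ bins and a polynomial of degree less than $\gamma$. Choose them to minimize the largest difference, over these bins, between the histogram and the mean of the polynomial on the bin. This polynomial is $\hat f$ on the whole block.

*Theorem 3.1.* Let $0\le s<1$ and $\beta/d\ge\max(1,\gamma)/(2\gamma+1)$. For all $h\in\Sigma(\beta)$ and all $Q\in\mathcal M(s,A)$ with $f$ as above,

$$\sup_{y\in\mathbb R}|\hat f(y)-f(y)|\le C\Big(\frac{\log n}n\Big)^{\gamma/(2\gamma+1)}$$

with probability at least $1-C/\log^2n$.

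*Remark 3.1.* This is the optimal uniform rate for a density observed directly, with no singular part (Khas'minskii, 1978). The supremum includes the points of $S$, and nothing about their position is given.

## 4. PROOFS

### 4.1. *Proof of the theorem 2.1*

We have $k(y)\asymp(1+|y|)^{-4}$. The derivatives of $\log k$ are bounded, so $|k^{(j)}|\le Ck$ for $j\le3$. Hence

$$|q^{(j)}|\le Cq,\qquad q(y+z)\le C(1+|z|)^4q(y),\qquad L_N\le J\le C. \tag{8}$$

Since $\cosh1-\cos y$ vanishes at $y=\pm i$, the function $k$ is entire of exponential type 2. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-2,2]$.

For $\rho\ge0$ put $w=1/(q+\rho)$ and $\|\varphi\|^2=\int\varphi^2w$, so that $I=\|q'\|^2$.

*Lemma 4.1.* For $j=1,2,3$ and $|t|\le1$, we have $\|q^{(j)}(\cdot-t)\|^2\le CI$.

*Proof.* By (8), translation by $z$ multiplies $\|\cdot\|$ by at most $C(1+|z|)^2$. Let $\chi$ be a Schwartz function whose Fourier transform equals 1 on $[-2,2]$. Then $q^{(j)}=q'*\chi^{(j-1)}$, and Minkowski's inequality gives the result. ∎

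Now fix a step and a scale $\tau\ge r/\kappa$, and condition on the earlier steps. Suppose that

$$\|h-g-\mu\|_\infty\le r\quad\text{for some constant }\mu. \tag{9}$$

Replacing $\varepsilon$ by $\varepsilon+\mu$ translates $q$ and changes neither $I$ nor $B$. After this replacement, $R_i=\varepsilon_i/\tau+u(X_i)$, where $u=(h-g-\mu)/\tau$ and $|u|\le\kappa$. Put

$$m(t)=\int\psi(y)q(y-t)\,dy .$$

Given $\psi$, this is the mean of $(\psi*k)(\varepsilon/\tau+t)$. Write $L=L_N(\tau)$, $V=I+B$ and $\lambda=\log^2n$.

*Lemma 4.2.* Let $\kappa$ be small. With probability at least $1-C/\lambda^2$, the inequality $\max(L,\hat L)\ge\rho\lambda^3$ implies

$$\hat L\asymp L,\qquad \sup_{|t|\le\kappa}\big|m'(t)/\hat I-1\big|\le C\kappa,\qquad \hat I^{-2}\int\psi^2q\le C/L .$$

The constants do not depend on $\kappa$.

*Proof. Moments.* The mean of $\hat q_a$ is $\tilde q=\mathrm E\,q(\cdot-u(X))$. By (8) and lemma 4.1,

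$$\tilde q\asymp q,\qquad|\tilde q'|\le Cq,\qquad\|\tilde q'-q'\|\le C\kappa\sqrt I .$$

In particular $\|\tilde q'\|^2\asymp I$.

The variable $N\hat q_1(y)$ is a sum of independent variables with values in $[0,C]$. Chernoff's inequality gives $P(\hat q_1<\tilde q/4)\le e^{-cq/\rho}$. Together with Jensen's inequality, this gives $\mathrm E\hat w^p\asymp w^p$ for every fixed $p\ge1$.

By Rosenthal's inequality,

$$\mathrm E\hat q_2'^2\le\tilde q'^2+C\rho q,\qquad \mathrm E\hat q_2'^4\le C(\tilde q'^4+\rho^2q^2+\rho^3q).$$

Put $v=(\tilde q'^2+\rho q)w^2$. Since the batches are independent, for every fixed $p\ge0$ we have

$$\mathrm E\big[(\psi^2+\psi^4)\hat w^p\big]\le Cvw^p,\qquad v\le C,\qquad\int vq\le CV. \tag{10}$$

These upper bounds remain true when one term is removed from a sum $\hat q_a$. We mark this removal by a subscript $-$.

*Variances.* Let $F$ be a function of the first three batches. Suppose that removing $R_i$ gives $|F-F_-|\le\rho\int k(y-R_i)G_i(y)\,dy$, where $G_i$ is independent of $R_i$. The Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathrm E(F-F_-)^2$ and Jensen's inequality then give

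$$\operatorname{Var}F\le C\rho\max_i\int q\,\mathrm EG_i^2 . \tag{11}$$

Write $k_i=k(\cdot-R_i)$. A removal from the first batch gives $0\le\hat w_--\hat w\le\rho k_i\hat w_-^2$. A removal from the second gives $|\psi-\psi_-|\le C\rho k_i\hat w$. We apply (11) three times.

1) Let $F=\int\psi\varphi$, with $\varphi$ deterministic and $|\varphi|\le Cq$. Take $G_i=C|\varphi|\hat w_-(1+|\psi_-|)$. Then

$$\operatorname{Var}F\le C\rho\|\varphi\|^2,\qquad|\mathrm EF|=\Big|\int\tilde q'\varphi\,\mathrm E\hat w\Big|\le C\sqrt I\,\|\varphi\| .$$

2) Let $F=\int\psi^2q$. Take $G_i=Cq\hat w_-(\psi_-^2+|\psi_-|+\rho\hat w_-)$. Since $\rho^2q^2w^4\le v$, (10) gives $\mathrm EG_i^2\le Cv$. Thus $\operatorname{Var}F\le C\rho V$, and also $\mathrm EF\le CV$.

3) Let $F=\hat B$. According to the batch, take $G_i$ equal to $2\rho\hat q_2\hat q_3\hat w_-^3$, $\rho\hat q_3\hat w^2$ or $\rho\hat q_2\hat w^2$. Since $\mathrm E\hat q_a^2\le Cq/w$, we have $\mathrm EG_i^2\le C\rho^2qw^3$. Thus $\operatorname{Var}\hat B\le C\rho B$, and also $\mathrm E\hat B\asymp B$.

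Given the first two batches, $\hat I$ has mean $\bar I=-\int\psi\tilde q'$ and variance at most $C\rho\int\psi^2q$. Therefore

$$\mathrm E(\hat I-\bar I)^2\le C\rho V,\qquad\operatorname{Var}\bar I\le C\rho I,\qquad\mathrm E\hat I=\int\tilde q'^2\,\mathrm E\hat w\asymp I .$$

By 1) and lemma 4.1, $|\mathrm Em''(t)|\le CI$ for $|t|\le1$. Moreover

$$\sup_{|t|\le1}|m''-\mathrm Em''|\le\int_{-1}^1\big(|m''-\mathrm Em''|+|m'''-\mathrm Em'''|\big),$$

and by the same two results the right side has second moment at most $C\rho I$.

Put $e=\lambda\sqrt{\rho V}$. The number $\bar I$ is the mean of $m'(u(X))$ over $X$, so it is an average of $m'$ on $[-\kappa,\kappa]$. By Chebyshev's inequality, with probability at least $1-C/\lambda^2$,

$$|\hat I-\mathrm E\hat I|\le2e,\quad|\hat B-\mathrm E\hat B|\le e,\quad\int\psi^2q\le CV+e,\quad\sup_{|t|\le\kappa}|m'(t)-\hat I|\le C\kappa I+3e. \tag{12}$$

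*Conclusion.* We show that $e\le CI/\sqrt\lambda$ on this event. If $L\ge\rho\lambda^3$, then $e^2=\lambda^2\rho I^2/L\le I^2/\lambda$.

Suppose instead that $\hat L\ge\rho\lambda^3$. Then $\hat I>0$ and $\hat V=\hat I+\hat B\ge\rho\lambda^3$. By (12),

$$V\le C(\hat V+e)\le C\hat V+V/2+C\lambda^2\rho ,$$

so $V\le C\hat V$. Hence $e^2\le C\lambda^2\rho\hat I^2/\hat L\le C\hat I^2/\lambda$. Since $\hat I\le CI+2e$, we again obtain $e\le CI/\sqrt\lambda$.

In both cases (12) now gives $\hat I\asymp I$, $\hat I+\hat B\asymp V$, and the three assertions. ∎

*Proof of (a).* Property (9) holds at the start with $\mu=0$. We show that it is preserved when a scale is accepted. Condition on the first three batches, on the event of lemma 4.2. With $\mu'=\mu-\tau m(0)/\hat I$, the lemma and Jensen's inequality give

$$|\mathrm E(W\mid X)-h(X)+\mu'|\le C\kappa r,\qquad\operatorname{Var}(W\mid X)\le C\tau^2/\hat L .$$

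Consider a group of size $N'$ and a cube of probability $\pi\asymp b^d$. On this cube, $h-\mu'$ is within $C\kappa r$ of its Taylor polynomial $P$. We have $\hat L\le C$ and $r\le\kappa\tau$. So if $C_1$ is large in terms of $\kappa$, (5) makes $N'\pi$ larger than any prescribed constant, and gives $\tau^2/(\hat LN'\pi)\le\kappa^2r^2$.

Let $\phi$ be the vector of rescaled monomials, extended by zero outside the cube. The matrix $(N'\pi)^{-1}\sum\phi(X_i)\phi(X_i)^\top$ has a mean whose eigenvalues are at least $c$, and its entries have variances at most $C/(N'\pi)$. The vector

$$(N'\pi)^{-1}\sum\phi(X_i)\big(W_i-P(X_i)\big)$$

has expected norm at most $C\kappa r$. By the inequalities of Chebyshev and Markov, the fitted coefficients are within $C\kappa r$ of those of $P$ with probability at least $3/4$.

By Hoeffding's inequality, the same holds for the medians with probability at least $1-n^{-2}$. There are at most $n$ cubes, because $N'\pi$ is large. So with probability at least $1-1/n$, the new $g$ satisfies $\|h-g-\mu'\|_\infty\le C\kappa r$. We fix $\kappa$ so that this is at most $r/2$.

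There are $O(\log n)$ steps, each with $O(\log n)$ scales. The total probability of failure is therefore $O(\log^2n/\lambda^2)=O(1/\log^2n)$. Finally, (9) and $h(0)=0$ give $\|\hat h-h\|_\infty\le2r$.

*Proof of (b).* We work on the same event, and show that $r\le2^jC_2\delta$ after step $j$, for a large constant $C_2$. Since $\omega_n\le C$, the hypothesis forces $\delta\ge n^{-\beta/d}$. So the claim holds initially, with $j=T+1$. It is now enough to show that step $j$ accepts a scale whenever $r>2^jC_2\delta$.

Put $t=r/\kappa\ge\delta$. Choose $\tau\in2^{\mathbb Z}$ with $\tau\ge t$ and $(t/\tau)^2L_n(\tau)\ge\omega_n(\delta)/2$. Since $n\omega_n(\delta)\ge n^{\theta d/\beta}$, we have $\tau\le Ct\sqrt n\le n$.

Passing from $n$ to $N$ decreases $I$ by a factor of at most $n/N$, and multiplies $B$ by at most $n/N$. Thus $L_N\ge(N/n)^3L_n$, and

$$NL_N(\tau)\ge cj^{-8}\,nL_n(\tau)\ge cj^{-8}n^{\theta d/\beta}.$$

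Lemma 4.2 applies, and the first condition in (5) holds. For the second,

$$Nr^{d/\beta}(r/\tau)^2\hat L\ \ge\ c\kappa^2j^{-8}(2^jC_2)^{d/\beta}\,n\delta^{d/\beta}\omega_n(\delta)\ \ge\ C_1\log n$$

for all $j\ge1$, if $C_2$ is large. This proves (b).

*Known law.* Take $\psi=-q'/q$ and $\hat I=\hat L=J(\tau)$. Then $m(0)=0$, so the offset $\mu$ stays equal to 0. Also $m'(0)=\int\psi^2q=J$, and lemma 4.1 with $\rho=0$ gives $|m''|\le CJ$ on $[-1,1]$. The conclusions of lemma 4.2 therefore hold with $L=J$, and the rest of the proof is unchanged. ∎

### 4.2. *Proof of the theorem 2.2*

The upper bounds rest on the following lemma.

*Lemma 4.3.* For $Q\in\mathcal M(s,A)$ and all $\tau>0$, we have $L_N(\tau)\ge c\min(1,N\tau^s)$ and $J(\tau)\ge c$.

*Proof.* Let $\nu_j$ and $f_j$ be the masses that the two parts of $Q$ give to $[j\tau,(j+1)\tau)$. Let $E$ be the union of the intervals $[j,j+1)$ such that $[j\tau,(j+1)\tau)$ meets $S$. There are $M\le C\max(1,\tau^{-s})$ of them. Any interval of length $D\ge1$ meets $E$ in a set of measure at most $CD^s$.

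The function $\Theta(x)=x^2/(x+\rho)$ is increasing and convex, and $\Theta(ax)\le a^2\Theta(x)$ for $a\ge1$. We have $q(y)\asymp\sum_j(\nu_j+f_j)k(y-j)$ and $\sum_jk(y-j)\asymp1$. Jensen's inequality gives

$$\int\Theta(q)\le C\sum_j\Theta(\nu_j)+C\sum_j\Theta(f_j),\qquad\sum_j\Theta(\nu_j)\ge M\,\Theta\Big(\frac1{AM}\Big)\ge c\min(1,N\tau^s).$$

Since $f_j\le A\tau$, we also have $\sum\Theta(f_j)\le\min(1,NA\tau)\le C\min(1,N\tau^s)$. Finally, $q\ge c\nu_j$ on $[j,j+1)$. Together these give

$$c\min(1,N\tau^s)\le\int\Theta(q)\le C\int_E\Theta(q). \tag{13}$$

Put $F=\sqrt{q+\rho}-\sqrt\rho$. Then $F^2\asymp\Theta(q)$ and $4\int F'^2=I$. On an interval of length $D$ we have $\sup F^2\le(2/D)\int F^2+2D\int F'^2$. Summing over a partition of $\mathbb R$ into such intervals gives

$$\int_EF^2\le CD^{s-1}\int F^2+CD^{s+1}I .$$

Since $s<1$, we can fix $D$ so large that (13) yields $\int\Theta(q)\le CI$. Now $B\le\int\Theta(q)$, so $L_N\ge cI\ge c\min(1,N\tau^s)$. Letting $N\to\infty$ in $J\ge L_N$ gives $J\ge c$. ∎

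Taking $\tau\in[t,2t)$ in (4) gives $\omega_n(\delta)\ge c\min(1,n\delta^s)$. Theorem 2.1 then applies with $\delta$ equal to a large multiple of (3). For a known law, it applies with $\delta=C(\log n/n)^{\beta/d}$.

All our nonparametric lower bounds come from the next lemma.

*Lemma 4.4.* Let $\delta\le n^{-\theta}$. There is a prior on $\Sigma(\beta)$, depending only on $\delta$, with the following property. Suppose that the errors are independent of each other and of the design, with known laws $Q_1,\dots,Q_n$. Suppose also that

$$\sup_{|t|\le\delta}H^2\big(Q_i,Q_i(\cdot-t)\big)\le\zeta_i\le1,\qquad\delta^{d/\beta}\sum_i\zeta_i\le c\log n,$$

with $c$ small. Then under this prior, $P(\|\tilde h-h\|_\infty\le c\delta)\to0$, uniformly over the estimates $\tilde h$ and the laws $Q_i$.

*Proof.* Divide $[0,1]^d$ into $M=\lceil\delta^{-1/\beta}\rceil^d$ equal cubes. Inside each cube, independently and with probability $1/2$, place a smooth bump of height $c'\delta$. The sum lies in $\Sigma(\beta)$ if $c'\le1$ is small. An error less than $c'\delta/2$ identifies all the bumps.

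Given the design, the cubes give independent testing problems. In the cube $K$, Le Cam's inequality shows that the Bayes error is at least $\Pi_K/4$, where

$$\Pi_K=\prod_{i:\,X_i\in K}(1-\zeta_i)^2 .$$

So all the decisions are correct with conditional probability at most $\exp(-\Pi/4)$, where $\Pi=\sum_K\Pi_K$.

Let $\pi_K\le C\delta^{d/\beta}$ be the probability of $K$, and put $a_i=1-(1-\zeta_i)^2\le2\zeta_i$. For small $c$,

$$\mathrm E\Pi_K=\prod_i(1-\pi_Ka_i)\ge\exp\Big(-4\pi_K\sum_i\zeta_i\Big)\ge M^{-1/2}.$$

For $K\ne K'$,

$$\mathrm E\,\Pi_K\Pi_{K'}=\prod_i\big(1-(\pi_K+\pi_{K'})a_i\big)\le\mathrm E\Pi_K\,\mathrm E\Pi_{K'} .$$

Hence $\operatorname{Var}\Pi\le\mathrm E\Pi$ and $\mathrm E\Pi\ge M^{1/2}$. Thus $\Pi\to\infty$ in probability. ∎

With $\zeta_i=1$, the lemma gives $\mathcal R_n(\{Q\})\ge c(\log n/n)^{\beta/d}$ for every $Q$. It remains to obtain the second term of (3). We may assume $s>0$, since otherwise the first term dominates.

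From now on, the letter $U$, with or without indices, denotes independent variables with density $\cos^2(\pi y/2)$ on $[-1,1]$. This density has finite Fisher information, so

$$H^2(\sigma U,\sigma U+t)\le\min(1,Ct^2/\sigma^2). \tag{14}$$

Put $a=2^{-1/s}<1/2$, and attach a variable $U_v$ to each finite binary word $v$. For an infinite binary word $z$, put

$$x(z)=\sum_{l\ge1}a^l\big(z_l+\eta\,U_{z_1\dots z_l}\big).$$

If $z$ and $z'$ first differ at place $l$, then

$$a^l\Big(1-2\eta-\frac{(1+2\eta)a}{1-a}\Big)\le|x(z)-x(z')|\le Ca^l .$$

Fix $\eta>0$ so that the left side is positive. The part of the range of $x$ in an interval of length $\ell$ then comes from words with a common prefix of length $l$, where $a^l\le C\ell$. For $l'\ge l$, it is covered by $2^{l'-l}$ intervals of length $Ca^{l'}$. So the range has the covering property of section 2.2, whatever the values of the $U_v$.

Let $Q$ be the mixture, with equal weights, of the standard Gaussian law and the law of $x(z)$ for a uniform word $z$. This random law always belongs to $\mathcal M(s,A_0)$.

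For each singular observation, let $v_i$ be the shortest nonempty prefix of its word that no other observation shares, and let $l_i$ be its length. We reveal to the statistician which observations are singular, their words, and all the $U_v$ except the $U_{v_i}$.

The variable $U_{v_i}$ occurs only in $\varepsilon_i$. So, conditionally, the errors are independent. Each is either Gaussian or a known constant plus $\eta a^{l_i}U_{v_i}$. We have $P(l_i\ge l)\le n2^{1-l}=2na^{ls}$. By (14), we can choose $\zeta_i$ with

$$\mathrm E\zeta_i\le\delta^2+\sum_{l\ge1}2na^{ls}\min(1,C\delta^2a^{-2l})\le Cn\delta^s. \tag{15}$$

By Markov's inequality, $\sum\zeta_i\le Cn^2\delta^s$ with probability at least $3/4$. On that event, lemma 4.4 applies with $\delta$ a small multiple of $(\log n/n^2)^{\beta/(d+\beta s)}$. An error at most $c\delta$ therefore has average probability at most $1/4+o(1)$. This proves the lower bound. The last assertion of the theorem follows by comparing the two terms of (3). ∎

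### 4.3. *Proof of the theorem 2.3*

*Upper bounds.* Let $Q_\tau$ be the law of $\varepsilon+\tau Z$. The upper bound in (6) holds for all $t>0$, because $H\le1$. By convexity,

$$H^2(Q,Q_\tau)\le A\tau^\alpha\,\mathrm E|Z|^\alpha\le C\tau^\alpha .$$

Also $H^2(Q_\tau,Q_\tau(\cdot-u))\le(u/\tau)^2J(\tau)$. For $D\tau\le1$, the triangle inequality and (6) give

$$A^{-1/2}(D\tau)^{\alpha/2}\le C\tau^{\alpha/2}+D\sqrt{J(\tau)} .$$

With $D$ a large constant, this shows that $J(\tau)\ge c\tau^\alpha$ for $\tau\le1/D$. For larger $\tau$, the Cramér–Rao inequality gives $J(\tau)\ge1/\operatorname{Var}(\varepsilon/\tau+Z)\ge c$. Thus $J(\tau)\ge c\min(1,\tau^\alpha)$ for all $\tau$, and theorem 2.1 gives the upper bound in (7).

Now take $\rho=1/n$. We have $L_n\ge I-B$, and by (8) both $J-I$ and $B$ are at most $C\int\min(q,\rho)$. Since $|\varepsilon|\le A$,

$$\int\min(q,\rho)\le2\rho\big(A/\tau+n^{1/4}\big)+P(|Z|>n^{1/4})\le C\Big(\frac1{n\tau}+n^{-3/4}\Big).$$

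Put $\tau_*=n^{-1/(1+\alpha)}$, so that $\tau_*^\alpha\ge n^{-2/3}$. It follows that $L_n(\tau)\ge c\min(1,\tau^\alpha)$ for $\tau\ge C\tau_*$. Choosing $\tau\asymp\max(t,C\tau_*)$ in (4) gives

$$\omega_n(\delta)\ge c\min(\delta^\alpha,\ \delta^2\tau_*^{\alpha-2})\qquad(\delta\le1).$$

If $\beta\le d$, the rate (7) is at least $\tau_*$. The minimum is then $\delta^\alpha$, and theorem 2.1 gives the upper bound in (a). If $\beta>d$, the rate in (b) is at least as large as (7). Since $n\tau_*^{\alpha-2}=n^{3/(1+\alpha)}$, theorem 2.1 gives the upper bound in (b).

*Lower bounds.* Lemma 4.4 with $\zeta_i=A\delta^\alpha$ gives the lower bound in (7). This also gives the lower bound in (a), and in (b) when $\alpha=2$.

Let $\alpha<2$. For $l\ge1$ put $\tau_l=2^{-l}$ and $p_l=(2^\alpha-1)\tau_l^\alpha$, so that $\sum p_l=1$. Choose $l_0$ with $\tau_{l_0}\asymp\tau_*$. Put $b_l=\tau_l$ for $l\le l_0$ and $b_l=(l-l_0)^{-2}$ for $l>l_0$. Since $\sum b_l\le3$, we can place disjoint intervals $[y_l-8b_l,y_l+8b_l]$ in a fixed bounded set.

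We define a random law $Q=\sum p_lQ^{(l)}$ as follows.

- For $l\le l_0$, $Q^{(l)}$ is the law of $y_l+\tau_lU$.
- For $l>l_0$, first draw $M_l=\lfloor b_l/(100\tau_l)\rfloor$ centres $y_l+b_lU_{l,j}$. Then $Q^{(l)}$ is the law of a uniformly chosen centre plus $\tau_lU$.

We check (6). By convexity and (14),

$$H^2(Q,Q(\cdot-t))\le\sum_lp_l\min(1,Ct^2/\tau_l^2)\le C|t|^\alpha .$$

Call a centre of level $l$ isolated if no other centre lies within $4\tau_l$ of it. For $l\le l_0$, the single centre $y_l$ is isolated. For $l>l_0$, each centre is isolated with probability at least $1-8M_l\tau_l/b_l\ge0.92$. Moving one centre changes the number of isolated centres by a bounded amount, so this number has variance at most $CM_l$. Since $\sum_{l>l_0}1/M_l\to0$, with probability tending to one at least half of the centres are isolated at every level.

Translation by $2\tau_l$ carries the bump around an isolated centre into a $Q$-null set. On the event just described we therefore have $H^2(Q,Q(\cdot-2\tau_l))\ge p_l/4$ for all $l$. Hence $Q\in\mathcal H(\alpha,A_0)$ with probability $1-o(1)$.

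We work with the unconditioned prior, and reveal the level and the index of the centre of every observation.

- If the level is $l>l_0$ and no other observation uses that centre, we reveal the term $\tau_lU$ and hide the centre. The error is a known constant plus $b_lU_{l,j}$.
- Otherwise we reveal the centre. The error is a known constant plus $\tau_lU$.

Conditionally, the errors are independent. A given centre of level $l>l_0$ is used by another observation with probability at most $np_l/M_l$. By (14),

$$\mathrm E\zeta_i\le C\delta^2\sum_l\frac{p_l}{b_l^2}+Cn\sum_{l>l_0}(l-l_0)^2\tau_l^{2\alpha+1}\min\Big(1,\frac{\delta^2}{\tau_l^2}\Big). \tag{16}$$

The first term is at most $C\delta^2\tau_*^{\alpha-2}=Cn\delta^2\tau_*^{2\alpha-1}$. If $\alpha>1/2$, the second term has the same bound, and so

$$\mathrm E\sum_i\zeta_i\le C\delta^2n^{3/(1+\alpha)}. \tag{17}$$

Markov's inequality and lemma 4.4 give (b), as in section 4.2. The event $Q\notin\mathcal H$ changes the probability of success by $o(1)$ only.

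If $\alpha\le1/2$ and $\beta>d$, let $\delta$ be a small multiple of the rate in (c). Then $n^{-C}\le\delta\le\tau_*$, and (16) gives $\mathrm E\sum\zeta_i\le Cn^2\delta^{2\alpha+1}\log^3n$. The same argument proves (c).

Finally, the exponent of $1/n$ in (b) is smaller than the one in (7) exactly when $(2-\alpha)(\beta-d)>0$. The exponent in (c) is smaller than the one in (7) exactly when $\beta>d$. ∎

### 4.4. *Proof of the corollary 2.1*

Run the procedure with a single cube and affine fits. Delete the factor $r^{d/\beta}$ in (5), and take $T=\lceil C\log n\rceil$ with $C$ large. The proof of theorem 2.1(a) is unchanged.

As in the proof of theorem 2.1(b), $NL_N\ge cnL_n/\log^8n$ at every step. So a scale is accepted whenever $r\ge\delta$ and $n\omega_n(\delta)\ge\log^{15}n$. The bounds on $\omega_n$ in sections 4.2 and 4.3 now give the upper bounds.

For the lower bounds, compare $h=0$ with $h(x)=\delta x_1$, using the same random laws and the same revealed variables. The conditional Hellinger affinity is at least $1-\sum\zeta_i$. So the total variation distance is at most $(2\,\mathrm E\sum\zeta_i)^{1/2}$. By (15) and (17), this is at most $1/4$ when $\delta$ is a small multiple of the stated rate. An error less than $\delta/2$ then has average probability at most $5/8$. ∎

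### 4.5. *Proof of the theorem 3.1*

Write $b=b_n$. The condition on $\beta/d$ makes the first term of (3) at most $b^{\max(1,\gamma)}$. The second term can exceed the first only if $\beta s>d$, and it is then at most $\log n/n$. So, with probability at least $1-C/\log^2n$,

$$\|\hat h-h\|_\infty\le\Delta:=Cb^{\max(1,\gamma)} .$$

Condition on the first half of the sample, on this event.

Call a bin clean if its distance from $S$ exceeds $\Delta$. Since $\Delta\le Cb$, the covering property shows that at most $CD^s$ bins of a block are not clean. Fix $D$ so that $CD^s\le D$ and $2D\ge\lceil\gamma\rceil$.

No residual coming from $\nu$ can fall in a clean bin. Such a bin therefore has probability at most $Ab$. The mean of the histogram on it differs from the mean of $f$ on it by at most $C\Delta^{\min(1,\gamma)}\le Cb^\gamma$.

At most $n^3$ bins have probability at least $n^{-3}$. By Bernstein's inequality, with probability at least $1-1/n$, the histogram is within $C\sqrt{\log n/(nb)}=Cb^\gamma$ of its mean on all the clean bins among them. With probability at least $1-1/n$, none of the remaining bins contains two residuals, and the same bound holds for them.

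In each block, the Taylor polynomial of $f$ together with $3D$ clean bins gives a criterion at most $Cb^\gamma$. The minimizing choice does at least as well, and at least $2D$ of its bins are clean. On these bins, the means of $\hat f$ and of the Taylor polynomial differ by at most $Cb^\gamma$.

A polynomial with mean zero on $2D$ bins has a root inside each of them. If its degree is less than $\gamma$, it must vanish. So the largest absolute value of these means is a norm on such polynomials. After rescaling the block, there are only finitely many choices of bins. By the equivalence of norms, $\hat f$ is within $Cb^\gamma$ of the Taylor polynomial on the whole block, and hence within $Cb^\gamma$ of $f$. ∎

## 5. AN EXAMPLE

Take $d=1$ and $\beta=2$. The table gives the minimax rates for $h$, without the logarithms. The single estimate $\hat h$ attains the whole last column.

| Class of error laws | $Q$ known | $Q$ unknown |
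|---|---|---|
| $\mathcal H(2,A)$: finite Fisher information | $n^{-2/5}$ | $n^{-2/5}$ |
| $\mathcal H(1,A)$: as irregular as a jump | $n^{-2/3}$ | $n^{-3/5}$ |
| $\mathcal M(3/4,A)$: singular part of dimension $3/4$ | $n^{-2}$ | $n^{-8/5}$ |
| $\mathcal M(s,A)$ with $s\le1/2$, including finitely many atoms | $n^{-2}$ | $n^{-2}$ |

The last row contains Sabre's example of a Gaussian law with two atoms. In that example $h$ can be estimated at the same rate as without noise, although most of the observations carry a Gaussian error and the atoms are unknown.

## SUMMARY

*Nonparametric regression when the error law is an unknown mixed measure*

A regression function of $d$ variables and known smoothness $\beta$ is observed with errors independent of the design. Their unknown law is the sum of a bounded density and a singular part, of mass bounded below, on a bounded set with uniform covering exponent $s<1$. We find the minimax rate in the uniform norm. It is the noiseless rate if $\beta s\le d$, and $(\log n/n^2)^{\beta/(d+\beta s)}$ otherwise. For bounded errors with squared Hellinger modulus of order $t^\alpha$, $0<\alpha<2$, the rate for a known law is attainable without knowing it if and only if $\beta\le d$. For $\beta>d$ we find the exact rate when $\alpha>1/2$. One estimate attains these exact rates and comes with a confidence band valid for every error law. If the regression function is smooth enough, a Hölder continuous part of the mixed law is estimated at all points at the classical optimal rate.
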